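# Log-Hölder continuity of the diffusion coefficient as the threshold for boundary stabilization of space-time-varying parabolic PDEs with a Volterra term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boundary stabilization of
$$w_t=(a(x,t)w_x)_x+c(x,t)w+\int_0^x f(x,y,t)w(y,t)\,dy$$
with known, real, bounded coefficients and $\inf a>0$. Let $\omega$ be the modulus of continuity of $a$ in $(x,t)$. Suppose that $\limsup_{r\to0}\omega(r)\log(1/r)$ is at most a small absolute constant times $\inf a$. Then, for every $T\in(0,1]$, a sampled Dirichlet feedback drives the state to zero in time $T$, with overshoot at most $e^{C/T}$ in every $L^p$-norm, $p\in[1,+\infty]$. No regularity of $c$ or $f$ is needed. We also show that "small" cannot be replaced by "finite". For every constant kernel $f\neq0$, we construct a log-Hölder continuous $a$ and a smooth $c$, both time-periodic, for which a linear functional of the state grows exponentially whatever the input.

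## 1 Introduction

Reaction-diffusion equations with a spatial Volterra term form the basic class of parabolic plants in backstepping control. The integral at a point $x$ involves only the part of the state that lies farther from the actuator. Thanks to this strict-feedback structure, plants with regular time-independent coefficients can be stabilized at any rate [3,4].

For time-varying coefficients, the kernel equations are usually solved under analyticity or Gevrey conditions in time; see [4,5,6] and the survey [7]. Chen, Zheng and Zhu [1] avoided such conditions for constant diffusion and $c(x,t)=c_1(x)+c_2(t)$, and obtained stability in all $L^p$-norms. In [2] they allowed a further term whose spatial oscillation vanishes as $t\to\infty$. The conclusion of [1] raises the problem of treating parabolic PDEs of general form without a Gevrey-like condition.

For the general form, one question comes before the choice of a design method: **how regular must the coefficients be for the plant to be stabilizable at all?**

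The known results leave a wide gap. For smooth diffusion, the Carleman estimates of Fursikov and Imanuvilov [8] allow bounded lower order terms, and a monotone weight also absorbs a Volterra term. For nonsmooth time-dependent diffusion, the estimates of Koch and Tataru [9] need roughly Lipschitz continuity in the parabolic metric. In one dimension and without an integral term, Alessandrini and Escauriaza [10] proved null controllability for measurable time-independent coefficients. Zhu [11] treated bounded space-time potentials and measurable control sets for constant diffusion. Integral terms that are not of Volterra type have been handled under analyticity or decay assumptions on the kernel [12,13]. In the negative direction, the classical counterexamples to unique continuation with rough leading coefficients [14,15] use more than one space variable.

In this paper we determine the critical modulus of continuity of the diffusion coefficient, up to a constant factor. It is $1/\log(1/r)$. The contribution has two parts:

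- If the log-Hölder constant of $a$ at small scales is small relative to $\inf a$, the plant can be stabilized in any finite time, in all $L^p$-norms, for all bounded measurable $c$ and $f$. This covers every Hölder or Dini continuous $a$.
- If that constant is only finite, the plant may fail to be stabilizable by any boundary input, even with $c$ smooth and $f\equiv1$. Thus uniform parabolicity, continuity of the coefficients and the strict-feedback structure do not together imply stabilizability.

To our knowledge, both statements are new. The proofs use the following ideas from other settings:

- For the first part, we correct a weight of Fursikov–Imanuvilov type in a way that depends on the solution. This is a parabolic analogue of the similarity principle for generalized analytic functions [16], which was applied to real elliptic equations in [17].
- For the second part, we build a weight by adding perturbations at successively finer scales, in the spirit of Nash [18]. We then superpose Gaussian approximate solutions of Hörmander's type [19], and absorb the error into the coefficients as in [14,15].

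Section 2 states the main result and outlines its proof. Section 3 proves an observability inequality. Section 4 constructs a compactly supported solution of the adjoint equation. Section 5 deduces the main result, and Section 6 concludes. Standard parabolic estimates are collected in the Appendix.

**Notation.** We write $w[t]=w(\cdot,t)$, and $\|\cdot\|_p$ for the spatial $L^p$-norm. The closed square in $\mathbb R^2$ with center $z$ and half-side $r$ is $Q_r(z)$, and $Q_r=Q_r(0)$. The closed disc is $B(z,r)$. Positive constants $C$ and $c_0$ may change from line to line. Coefficients and solutions of the parabolic equations are real; phases and wave packets may be complex.

## 2 Problem Setting, Main Result and Technical Line

### 2.1 Problem Setting and Main Result

For $x\in(0,1)$ and $t>0$, consider
$$
\begin{aligned}
&w_t=(a(x,t)w_x)_x+c(x,t)w+\int_0^x f(x,y,t)w(y,t)\,dy,\\
&(aw_x)(0,t)=0,\qquad w(1,t)=U(t),\qquad w[0]=w_0\in L^2(0,1).
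\end{aligned}\tag{1}
$$
The functions $a,c,f$ are real, bounded and measurable, and $\underline a:=\inf a>0$.

A solution is a function $w\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$ with trace $U$ at $x=1$ that satisfies the equation weakly against test functions vanishing at $x=1$. By the energy inequality, it is determined by $w_0$ and $U$.

Define
$$\omega(r):=\sup_{|x-y|+|t-s|\le r}|a(x,t)-a(y,s)|,\qquad [a]:=\frac1{\underline a}\limsup_{r\to0}\ \omega(r)\log\frac1r .$$

**Theorem 2.1.** *There are absolute constants $0<\varepsilon_*<M_*$ for which the following statements hold.*

*(i) Let $[a]\le\varepsilon_*$. For every $T\in(0,1]$ there is a measurable kernel $K$ with $|K|\le e^{C/T}$ such that system (1), under the feedback*
$$U(t)=\int_0^1K(y,t)\,w(y,jT)\,dy,\qquad t\in[jT,(j+1)T),\quad j=0,1,\dots,\tag{2}$$
*has a unique solution. This solution vanishes for $t\ge T$ and satisfies*
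$$\|w[t]\|_p\le e^{C/T}\|w_0\|_p\qquad\text{for all }t\ge0,\ p\in[1,+\infty].\tag{3}$$
*The constant $C$ depends only on $\underline a$, $\omega$ and the bounds of $a,c,f$.*

*(ii) Let $f\equiv f_0$ be a nonzero constant, let $J\subset(0,1)$ be an open interval, and let $\delta>0$. There exist functions $a,c,\varphi$ of period $1$ in $t$ such that:*

- *$[a]\le M_*$, $|a-1|\le\delta$, $a=1$ for $x\notin J$, and $a$ is smooth away from two lines $x=\mathrm{const}$;*
- *$c$ and $\varphi$ are smooth, $\varphi$ is supported in $J\times\mathbb R$, and $\varphi[0]\not\equiv0$;*
- *every solution of (1), for every input $U$, satisfies*
$$\int_0^1w(x,t)\varphi(x,t)\,dx=e^t\int_0^1w_0(x)\varphi(x,0)\,dx.\tag{4}$$

*In particular, for $w_0$ outside a hyperplane, all norms $\|w[t]\|_p$ grow exponentially whatever the input.*

**Remark 2.1.** Since $\frac12\omega(r)\log\frac1r\le\int_r^{\sqrt r}\omega(s)\frac{ds}s$, a Dini modulus gives $[a]=0$. Taking $T=\lambda^{-1/2}$ in (i) gives
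$$\|w[t]\|_p\le e^{(C+1)\sqrt\lambda}e^{-\lambda t}\|w_0\|_p$$
for any prescribed $\lambda\ge1$. By linearity, (3) also gives continuous dependence on the initial data in every $L^p$-norm.

**Remark 2.2.** Unlike the feedback in [1], the law (2) is sampled and acts on the Dirichlet value. Its kernel is time-dependent and is computed from the coefficients on the whole current sampling interval. Statement (ii) does not depend on such choices. Its proof applies to any boundary conditions, and also in the presence of distributed controls outside $J$.

### 2.2 Technical Line

Both statements concern the adjoint equation. Near a point, a rapidly varying solution resembles $\operatorname{Re}e^\Psi$, where $\Psi_t=a\Psi_x^2$. For nonreal $\Psi_x$ this equation is elliptic. Informally, a perturbation of $a$ of size $\varepsilon$ can turn $\nabla\Psi$ by about $\varepsilon$ on each dyadic scale, and a wave of frequency $\gamma$ sees about $\log\gamma$ scales. The Volterra term is negligible as long as $\operatorname{Re}\Psi$ stays monotone in $x$. This explains the role of the product $\varepsilon\log\gamma$.

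**Step 1 (Section 3).** When this product is small, we construct a monotone weight adapted to the solution. The strong maximum principle then yields observability.

**Step 2 (Section 4).** When it is large, we turn the gradient until the weight has many small valleys in the $x$-direction. In each valley, the Volterra term supports a mode that is almost constant in $x$. These modes allow us to construct a solution with compact spatial support.

**Step 3 (Section 5).** We return to system (1) by duality.

## 3 Observability of the Adjoint System

**Proposition 3.1.** *There is an absolute constant $\varepsilon_*>0$ with the following property. Let $T\le1$, and let $a$ be defined on $[0,2]\times[0,T]$ with bounds and modulus as in Theorem 2.1(i). Let $u$ be a continuous weak solution of $u_t=(au_x)_x+F$ with zero flux at $x=0,2$. Suppose that*
$$|F(x,t)|\le C_0\max_{0\le y\le x}|u(y,t)|,\qquad F=0\ \text{ for }x<1.\tag{5}$$
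*Then*
$$\|u[T/2]\|_\infty\le e^{C/T}\|u\|_{L^2((0,1)\times(0,T))},$$
*where $C$ depends only on $C_0$, $\omega$ and the bounds of $a$.*

The proof uses three lemmas. In them $z=(x,t)$ and $\zeta_0=1+i$, so that $\operatorname{Re}(\zeta_0x+\zeta_0^2t)=x$.

### 3.1 Weight Functions

**Lemma 3.1.** *There is an absolute constant $\kappa\in(0,10^{-3})$ such that the following holds for all large $R$. Let $P$ be a complex Lipschitz function supported in $Q_R$, with $|P|+|\nabla P|\le\kappa^2/\log R$. Then the equation*
$$\Psi_t=\Psi_x^2+P,\qquad\Psi(0)=0,$$
*has a solution $\Psi\in C^1(Q_R)$ such that:*

*(a) $|\nabla\Psi-(\zeta_0,\zeta_0^2)|\le1/100$;*

*(b) $\operatorname{Re}\Psi\ge x-\kappa x^2/R+\kappa R/10$ on $Q_R\setminus Q_{R/2}$;*

*(c) $|\nabla\Psi(z)-\nabla\Psi(z')|\le(\log R)^{-3/4}$ whenever $|z-z'|\le\log R$.*

**Proof.** Replace $\Psi(z)$ by $\Psi(Rz)/R$ and $P(z)$ by $P(Rz)$. Regard $Q_1$ as a subset of the torus $(\mathbb R/4\mathbb Z)^2$, with Littlewood–Paley blocks $\Delta_j$, $j\ge0$. Put
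$$\sigma_j:=2^{-j}+\frac{\min\{1,2^{-j}R\}}{\log R},\qquad\|g\|_*:=\sup_j\frac{\|\Delta_jg\|_\infty}{\sigma_j}.$$
We have $\sigma_j/2\le\sigma_{j+1}\le\sigma_j$ and $\sum_j\sigma_j\le C$, uniformly in $R$. Hence $\|g\|_\infty\le C\|g\|_*$. The paraproduct decomposition [20, Chapter 2] gives
$$\|\Delta_j(gg')\|_\infty\le C\|g\|_*\|g'\|_*\Big(\sigma_j\sum_l\sigma_l+\sum_{l\ge j-4}\sigma_l^2\Big)\le C\sigma_j\|g\|_*\|g'\|_*.$$
So $\|gg'\|_*\le C\|g\|_*\|g'\|_*$. The assumption on $P$ gives $\|P\|_*\le C\kappa^2$.

Let $\mathcal T$ be the Fourier multiplier $\theta_1/(\theta_2-2\zeta_0\theta_1)$, set to zero at $\theta=0$. Its symbol is homogeneous of degree zero and smooth away from the origin. Therefore $\mathcal T$ is uniformly bounded on the blocks, and so it is bounded for $\|\cdot\|_*$.

Let $Y=x+2\zeta_0t$, and let $\mu$ be $-2i\kappa Y$ times a fixed cutoff equal to $1$ on $Q_1$. Then $\|\mu\|_*\le C\kappa$. For small $\kappa$, the contraction principle gives a solution of
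$$g=\mathcal T\big((\mu+g)^2+P\big),\qquad\|g\|_*\le C\kappa^2.$$
By the definition of $\mathcal T$, there is a function $\psi$, periodic up to a multiple of $t$, with
$$\psi(0)=0,\qquad\psi_x=g,\qquad\psi_t=2\zeta_0g+(\mu+g)^2+P.$$
Thus $\|\nabla\psi\|_*\le C\kappa^2$, and
$$\Psi:=\zeta_0x+\zeta_0^2t-i\kappa Y^2+\psi$$
solves the equation on $Q_1$. For small $\kappa$, it satisfies (a).

For (b), note that $\operatorname{Re}(-iY^2)+x^2=|Y|^2\ge\frac12\max\{x^2,t^2\}$. Outside $Q_{1/2}$ this gives
$$\operatorname{Re}\Psi-x+\kappa x^2\ge\kappa/8-C\kappa^2\ge\kappa/10.$$
Finally, over a distance $s=R^{-1}\log R$, the gradient of $\Psi$ varies by at most
$$C\sum_j\sigma_j\min\{1,2^js\}\le C\,\frac{\log\log R}{\log R}.$$
This proves (c). ∎

### 3.2 Approximation by Plane Waves

A *phase* is a function $\Theta=\Theta(0)+\zeta x+\zeta^2t$ with $\Theta(0)\in\mathbb C$ and $|\zeta-\zeta_0|\le\frac12$.

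Exponential monomials are linearly independent. Hence $(A,\zeta)\mapsto\operatorname{Re}(Ae^{\zeta x+\zeta^2t})$ is an injective immersion of $\{A\ne0,\ \operatorname{Im}\zeta>0\}$ into $L^2(Q_1)$, and it is bi-Lipschitz on compact sets. We obtain two facts.

**(P1)** There is an absolute constant $C_1\geq1$ such that $C_1^{-1}\le e^{-\operatorname{Re}\Theta(z)}\|\operatorname{Re}e^\Theta\|_{L^2(Q_1(z))}\le C_1$.

**(P2)** If two phases satisfy $\|\operatorname{Re}e^\Theta-\operatorname{Re}e^{\Theta'}\|_{L^2(Q_1(z))}\le\sigma e^{\operatorname{Re}\Theta(z)}$ with $\sigma$ small, then
$$|\zeta-\zeta'|+\operatorname{dist}\big(\Theta(z)-\Theta'(z),2\pi i\mathbb Z\big)\le C\sigma.$$

We now consider continuous weak solutions of
$$v_t=(av_x)_x+bv_x+F,\qquad|a-1|+|b|\le\delta.\tag{6}$$

**Lemma 3.2.** *Let $\nu>0$, and let $\delta$ be small depending on $\nu$. Let $|\zeta-\zeta_0|\le\frac14$, and put $\ell=\operatorname{Re}(\zeta x+\zeta^2t)$ and $\rho=\delta^{-2/3}$. Suppose that $v$ solves (6) in $Q_\rho$, with*
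$$|v|\le e^\ell,\qquad|F|\le2\delta e^\ell,\qquad\|v\|_{L^2(Q_1)}\ge\nu.$$
*Then there is a phase $\Theta$ with $|\operatorname{Re}\Theta(0)|\le C_\nu$ and $\|v-\operatorname{Re}e^\Theta\|_{L^2(Q_6)}\le C_\nu\delta$.*

**Proof.** Write $\zeta=\xi+ik$. The operator $\pi(D)=e^{-\ell}(\partial_t-\partial_x^2)e^\ell$ has symbol
$$\pi(\theta)=\theta_1^2-k^2+i(\theta_2-2\xi\theta_1).$$
Its only zeros are $\pm\theta^*$, where $\theta^*=(k,2\xi k)$. Near them, $|\pi|$ is comparable to the distance to the zero.

Let $g$ be $e^{-\ell}v$ times a cutoff that equals $1$ on $Q_{\rho/2}$ and is supported in $Q_{\rho-3}$. By the Caccioppoli inequality in (A.1),
$$\pi(D)g=G_0+\partial_xG_1.$$
Here $G_0,G_1$ have $L^2$-norm at most $C$ on every unit square, and at most $C\delta$ on unit squares inside $Q_{\rho/2}$.

Let $\chi$ be a smooth radial cutoff equal to $1$ near $0$ and supported in $B(0,\frac1{10})$. Set
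$$A_j:=2e^{-i\theta^*\cdot z}\,\chi\big(2^j(D-\theta^*)\big)g.$$

First consider the frequencies away from $\pm\theta^*$. The multiplier $(1-\chi(\theta-\theta^*)-\chi(\theta+\theta^*))/\pi(\theta)$ and its product with $\theta_1$ have integrable kernels with finite moments of all orders. Indeed, their parts with $|\theta_1|+|\theta_2|^{1/2}\sim2^j$ have kernels of weighted $L^1$-norm $O(2^{-j})$. Since $g$ is real, it follows that
$$\|v-\operatorname{Re}(A_0e^{\zeta x+\zeta^2t})\|_{L^2(Q_6)}\le C\delta.\tag{7}$$

The difference $A_j-A_{j+1}$ is a sum of convolutions of $e^{-i\theta^*\cdot z}G_0$ and $e^{-i\theta^*\cdot z}G_1$. The $l$-th derivatives of the kernels are bounded by $C_N2^{-(l+1)j}(1+2^{-j}|z|)^{-N}$ for every $N$. When $2^j\le\delta^{-1/2}$, we therefore have on $Q_6$
$$|\nabla^l(A_j-A_{j+1})|\le C2^{(1-l)j}\big(\delta+(2^{-j}\rho)^{-6}\big)\le C\delta\,2^{(1-l)j}.$$
Also $|\nabla^lA_j|\le C2^{-lj}$, because $|g|\le1$. Summing up to $2^j\sim\delta^{-1/2}$ gives
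$$|A_0|\le C,\qquad|\nabla A_0|\le C\delta^{1/2},\qquad|\nabla^2A_0|\le C\delta\qquad\text{on }Q_6.$$

The equation for $g$ gives $(\partial_t-2\zeta\partial_x-\partial_x^2)A_0=O(\delta)$ on $Q_6$. Hence $\partial_tA_0=2\zeta\partial_xA_0+O(\delta)$. By (7), $|A_0(0)|\ge c_0\nu$.

Put $\mu=\partial_xA_0(0)/A_0(0)=O(\delta^{1/2})$. Taylor's formula yields
$$A_0=A_0(0)\,e^{\mu x+(2\zeta\mu+\mu^2)t}+O(\delta)\qquad\text{on }Q_6.$$
So we may take $\Theta=\log A_0(0)+(\zeta+\mu)x+(\zeta+\mu)^2t$. ∎

### 3.3 Exclusion of Concave Envelopes

Let $\kappa$ be as in Lemma 3.1, and set
$$E(x):=\exp\big(x-\kappa x^2/R+\kappa R/20\big).$$

**Lemma 3.3.** *There are absolute constants $\varepsilon_0,R_0>0$ with the following property. If $R\ge R_0$ and $\delta=\varepsilon_0/\log R$, then no solution of (6) in $Q_R$ satisfies*
$$|v(0,0)|=1,\qquad|v(x,t)|\le E(x),\qquad|F(x,t)|\le\delta\Big(E(-R)+\max_{-R\le y\le x}|v(y,t)|\Big).$$

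**Proof.** Suppose that $v$ is such a solution. Let $C_2$ be the constant of the local boundedness estimate in (A.1) on a unit square, and put $\nu=1/(16C_1^2C_2)$. Below we fix a constant $C_*$ depending only on $\nu$, then $\varepsilon_0$, and then $R_0$.

*Step 1: a phase for $v$.* Call a point $n\in\mathbb Z^2\cap Q_{R-2}$ *good* if there is a phase $\Theta_n$ with
$$\|v-\operatorname{Re}e^{\Theta_n}\|_{L^2(Q_2(n))}\le C_*\delta\,e^{\operatorname{Re}\Theta_n(n)}.$$
Choose one such phase for each good point. Call $n$ *very good* if it and its eight neighbors are good. By (P1) and (P2), the phases of neighboring good points differ, modulo $2\pi i$, by $O(C_*\delta)$ on $Q_2(n)$.

Let $\sum_n\chi_n=1$ be a smooth partition of unity by integer translates, with $\chi_n$ supported in $Q_{3/4}(n)$. Near the support of $\chi_n$, for very good $n$, define
$$\Theta:=\sum_{n'}\chi_{n'}\Theta_{n'},$$
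using the representatives closest to $\Theta_n$. This defines $\Theta$ consistently modulo $2\pi i$, and $\Theta-\Theta_n=O(C_*\delta)$ in $C^2$. Hence
$$P:=\sum_{n\text{ very good}}\chi_n\,(\Theta_t-\Theta_x^2)$$
satisfies $|P|+|\nabla P|\le CC_*\delta$.

Choose $\varepsilon_0$ with $CC_*\varepsilon_0\le\kappa^2$, and let $\Psi$ be the function given by Lemma 3.1.

Let $\mathcal O$ be the open set of points $z$ such that all lattice points in $Q_1(z)$ are very good. On $\mathcal O$, the functions $\Theta$ and $\Psi$ solve the same equation. Therefore $H=\Theta-\Psi$ satisfies
$$H_t=(\alpha+i\beta)H_x,\qquad\alpha+i\beta:=\Theta_x+\Psi_x,\qquad\beta\ge1.$$
Eliminating $\operatorname{Im}H$ gives the uniformly elliptic equation
$$\operatorname{div}\left(\frac1\beta\begin{pmatrix}\alpha^2+\beta^2&-\alpha\\-\alpha&1\end{pmatrix}\nabla\operatorname{Re}H\right)=0\qquad\text{in }\mathcal O.\tag{8}$$

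*Step 2: points where $v$ is large are good.* Let $m=\max_{Q_R}|v|e^{-\operatorname{Re}\Psi}$, so that $m\ge1$. By Lemma 3.1(b),
$$|v|e^{-\operatorname{Re}\Psi}\le e^{-\kappa R/20}\qquad\text{outside }Q_{R/2}.\tag{9}$$
By Lemma 3.1(a), $\operatorname{Re}\Psi$ increases in $x$. Moreover $E(-R)\le e^{\operatorname{Re}\Psi(-R,t)}$. Thus
$$|F|\le2\delta m\,e^{\operatorname{Re}\Psi}\qquad\text{on }Q_R.$$

For $z\in Q_{R-1}$, put
$$N(z):=m^{-1}e^{-\operatorname{Re}\Psi(z)}\|v\|_{L^2(Q_1(z))}.$$
We claim that
$$N(z)\ge2\nu\quad\Longrightarrow\quad Q_1(z)\subset\mathcal O.\tag{10}$$

If $N(z)\ge2\nu$, then $z\in Q_{R/2+1}$ by (9). Since $\delta^{-2/3}(\log R)^{-3/4}\to0$, Lemma 3.1(c) shows that $\operatorname{Re}\Psi$ differs from its tangent plane at $z$ by at most $\log2$ on $Q_{\delta^{-2/3}}(z)$. Write $\nabla\operatorname{Re}\Psi(z)=(\xi,\eta)$. Lemma 3.2 then applies to
$$\frac{v(z+\cdot)}{2me^{\operatorname{Re}\Psi(z)}},\qquad\zeta=\xi+i\sqrt{\xi^2-\eta}.$$
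It shows that all lattice points in $Q_3(z)$ are good, provided $C_*$ is large enough in terms of $\nu$. This fixes $C_*$ and proves (10).

*Step 3: the maximum principle.* Let $z_1\in Q_{R/2}$ be a point where $m$ is attained. By (A.1), $N(z_1)\ge1/(2C_2)\geq 2\nu$, and so $z_1\in\mathcal O$. By (P1),
$$\frac N{2C_1}\le\frac{e^{\operatorname{Re}H}}m\le2C_1N\qquad\text{on }\mathcal O.$$
Consequently, the set
$$\Big\{z\in\mathcal O:\ e^{\operatorname{Re}H(z)}\ge\frac m{4C_1C_2}\Big\}$$
contains $z_1$, and $N\ge2\nu$ on it. By (10), this set is compact.

Hence $\operatorname{Re}H$ attains its maximum over $\mathcal O$ on a nonempty compact set. By the strong maximum principle for (8) [21, Theorem 8.19], that set is also open. This is impossible. ∎

### 3.4 Proof of Proposition 3.1

Put $\varepsilon_*=\varepsilon_0/3$. For constants $L$ and $s$, to be chosen large in this order, define
$$\phi(x):=2-e^{-Lx},\qquad\gamma(t):=\frac{sT}{t(T-t)},\qquad W:=\gamma\phi.$$
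Then $\gamma\ge4s$ and $|(1/\gamma)'|\le1/s$. We may assume $u\not\equiv0$. The function $|u|e^{-W}$ attains its maximum $m>0$ at a point $z_0=(x_0,t_0)$ with $0<t_0<T$.

We claim that $x_0\le\frac12$. Suppose not. Reflect $u,a,F$ evenly across $x=2$. The bound in (5) and the inequality $|u|\le me^W$ remain valid, since $\phi$ is increasing. Put
$$l:=2\kappa/L,\qquad g:=W_x(z_0),\qquad R:=gl,\qquad a_0:=a(z_0).$$
For fixed $L$, the number $g$ tends to infinity with $s$, uniformly in $z_0$ and $T$.

Let $\bar a$ be the mollification of $a[t_0]$ at scale $g^{-1/2}$. Introduce the variables
$$X=g\int_{x_0}^x\sqrt{a_0/\bar a(y)}\,dy,\qquad S=a_0g^2(t-t_0),\qquad v(X,S)=u(x,t)/|u(z_0)|.$$
For large $L$ and $s$, every $(X,S)\in Q_R$ satisfies
$$|x-x_0|\le2l\le\tfrac14,\qquad|X-g(x-x_0)|\le C\omega(3l)R,\qquad|t-t_0|\le C/g.$$
The bound on $(1/\gamma)'$ shows that these times lie in $(0,T)$, and that $|\gamma(t)-\gamma(t_0)|\le C_LR/s$.

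The function $v$ solves an equation of the form (6), with diffusion $a/\bar a$ and drift $b=O(g^{-1/2})$. For large $g$,
$$|a/\bar a-1|+|b|\le\frac{\omega(2g^{-1/2})}{\underline a}+Cg^{-1/2}\le\frac{3\varepsilon_*}{\log g}\le\frac{\varepsilon_0}{\log R}.$$
Taylor's formula for $\phi$ gives
$$W(x,t)-W(z_0)\le X-\frac{\kappa X^2}R+\Big(6\kappa^2+C\omega(3l)+\frac{C_L}s\Big)R\le\log E(X).$$
Hence $|v|\le E(X)$.

To the left of the square, the monotonicity of $\phi$ gives $|u|\le|u(z_0)|E(-R)$. So by (5), the source term in the equation for $v$ is at most
$$Cg^{-2}\Big(E(-R)+\max_{-R\le X'\le X}|v(X',S)|\Big).$$
For large $s$, this contradicts Lemma 3.3. The claim follows.

Since $x_0\le\frac12$ and $F=0$ for $x<1$, even reflection at $x=0$ and (A.1) give
$$m\le Ct_0^{-3/4}e^{-s/t_0}\|u\|_{L^2((0,1)\times(0,T))}\le C\|u\|_{L^2((0,1)\times(0,T))}.$$
Finally, $\|u[T/2]\|_\infty\le me^{8s/T}$. ∎

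## 4 A Compactly Supported Solution of the Adjoint System

Fix $f_0\ne0$, and write
$$\mathcal L_aV:=V_{xt}-(aV_{xx})_x+f_0V.$$

**Proposition 4.1.** *Let $J$ and $\delta$ be as in Theorem 2.1(ii). There exist a coefficient $a$ with the properties listed there, a smooth $\hat c$ of period $1$ in $t$, a number $\lambda>0$ and a real $V\in C^\infty(\mathbb R^2)$ supported in $J\times\mathbb R$, such that*
$$\mathcal L_aV=\hat c\,V_x.$$
*Moreover, $e^{\lambda t}V$ has period $1$ in $t$, the function $aV_{xx}$ is smooth, and $V_x[0]\not\equiv0$.*

### 4.1 An Elliptic Operator for Weights

For a real function $\Phi(x,\tau)$ with gradient $(\xi,\eta)$ satisfying $\eta<a\xi^2$, define
$$k:=\sqrt{\xi^2-\eta/a},\qquad\mathcal E[\Phi,a]:=(2a\xi k)_x-k_\tau.$$
Suppose that $S_\tau=aS_x^2$ and $\operatorname{Im}S_x>0$. For $\Phi=\operatorname{Re}S$ we then have $\nabla\operatorname{Im}S=(k,2a\xi k)$, and hence
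$$\mathcal E[\operatorname{Re}S,a]=0.\tag{11}$$

A direct computation gives $\mathcal E=\operatorname{tr}(G\nabla^2\Phi)+\mathbf e\cdot\nabla a$, where
$$G=\begin{pmatrix}2ak+2a\xi^2/k&-\xi/k\\-\xi/k&1/(2ak)\end{pmatrix},\qquad\mathbf e=\Big(2\xi k+\frac{\xi\eta}{ak},\ -\frac\eta{2a^2k}\Big).$$
The matrix $G$ is positive definite, with determinant $1$, and $\mathbf e\ne0$.

We shall keep $(\nabla\Phi,a)$ in a fixed small neighborhood of $\mathcal K\times\{1\}$, where
$$\mathcal K:=\big\{(\xi,\eta):\ |\xi|\le2,\quad3|\xi|-7\le\eta\le(2|\xi|-1)/6\big\}.$$
This is a compact subset of $\{\eta<\xi^2\}$. So all bounds involving $G$ and $\mathbf e$ below are uniform.

Put $\rho=1/40$. We need two building blocks.

**The bump.** Let $\beta(z)=c_0\exp(-L/(1-|z|^2))$ in the unit disc, and $\beta=0$ outside. For large $L$, differentiation shows that
$$\operatorname{tr}(G\nabla^2\beta)\ge|\nabla\beta|>0\qquad\text{for }\rho\le|z|<1\tag{12}$$
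and all the matrices $G$ under consideration. Choose $c_0$ so small that $\sum_{y\in\frac12\mathbb Z^2}|\nabla\beta(z-y)|\le1$.

**The corrector.** Fix $G$ and $\mathbf e$, and let $q$ be a homogeneous polynomial of degree $1$ or $2$. Choose a polynomial $g_0$, of one degree higher, with $\mathbf e\cdot\nabla g_0=q$. If $q$ is linear, add a multiple of $(\mathbf e^\perp\cdot z)^2$ so that $\operatorname{tr}(G\nabla^2g_0)=0$.

Let $g$ be $g_0$ times a fixed cutoff that equals $1$ on $B(0,6\rho)$ and is supported in $B(0,8\rho)$. Put $\psi=\mathbf e\cdot\nabla g$ and $\alpha=-\operatorname{tr}(G\nabla^2g)$. Then
$$\operatorname{tr}(G\nabla^2\psi)+\mathbf e\cdot\nabla\alpha=0,\qquad\psi=q\ \text{ on }B(0,6\rho).\tag{13}$$
If $q$ is linear, then also $\alpha=0$ on $B(0,6\rho)$.

### 4.2 Construction of the Weight

Let $n_0$ be a large integer and $\lambda=4^{n_0}$. Place adjacent intervals $I_i$, $i\in\mathbb Z$, from left to right, with
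$$|I_i|=n^{-2},\qquad n=n_0+|i|.$$
For large $n_0$, their union $I$ can be placed with its closure in $J$. We call $I_i\times\mathbb R$ a *layer*. In it we use the notation
$$\gamma=2^n,\qquad d=\gamma^{-1/100},\qquad\tau=\gamma t,\qquad z=(x,\tau).$$
All constants below are independent of $i$ and $n_0$.

Define a smooth function $\phi$ on $I$, with $\phi=0$ at the center, as follows. At a common endpoint of two intervals with parameters $n$ and $n+1$, let $\phi'=\pm\frac32\,2^n$. The sign is $+$ to the left of the center and $-$ to the right. On the two adjacent thirds of these intervals, let $\phi''=2^n$. On each middle third, interpolate between the two affine expressions for $\phi'$ with a fixed rescaled cutoff.

In each layer, write $\phi(x)-\lambda t=\gamma\Phi_0(x,\tau)$. Then
$$\nabla\Phi_0\in\mathcal K,\qquad|\nabla^{j+1}\Phi_0|\le C_jn^{2j},$$
and $\mathcal E[\Phi_0,1]\ge c_0$ outside the middle third.

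**Lemma 4.1.** *There is an absolute constant $M$ such that the following holds in each layer, for large $n_0$ and $\varepsilon=M/n$. There are smooth functions $\Phi$ and $a$, and a locally finite family of disjoint discs $B(y,4s)$ with $d\le s=s_y\le1$. The functions $\Phi-\Phi_0$ and $a-1$, and the family of discs, have period $\gamma$ in $\tau$ and are supported at distance at least $n^{-2}/4$ from the edges of the layer. Moreover:*

*(a) $|a-1|+\operatorname{dist}(\nabla\Phi,\mathcal K)\le C\varepsilon$, $\ |\Phi-\Phi_0|\le Cn^{-4}$, and $|\nabla^ja|+|\nabla^{j+1}\Phi|\le C_jd^{-j}$;*

*(b) $\mathcal E[\Phi,a]\ge c_0$ outside the discs $B(y,s)$;*

*(c) on each $B(y,4s)$ we have $|\nabla^ja|\le C_js^{-j}$, and there is a quadratic polynomial $b(\tau)$ satisfying there $-8\le b'\le-\frac17$, $|b''|\le1/s$, and*
$$b-\Phi\ge\varepsilon s\ \text{ on }B(y,s),\qquad b-\Phi\le-\varepsilon s\ \text{ on }B(y,4s)\setminus B(y,3s).$$

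**Proof.** Let $r_1\in(n^{-4}/2,n^{-4}]$ be a power of $2$. Put $r_{j+1}=\vartheta r_j$, where $\vartheta\le\rho/2$ is a small absolute power of $2$. We modify $(\Phi_0,1)$ in successive generations.

Before generation $j$ we have functions $(\tilde\Phi,\tilde a)$, a closed *active set* $\mathcal A$ and some *terminal discs*. We require that $\mathcal E[\tilde\Phi,\tilde a]\ge c_0$ outside $\mathcal A$ and the terminal discs. With $r=r_j$, we also require that on the $2r$-neighborhood of $\mathcal A$
$$\tilde a=1,\qquad\nabla\tilde\Phi\in\mathcal K,\qquad|\tilde\Phi_x|\le2-(j-1)\varepsilon,\qquad|\nabla^2\tilde\Phi|\le\vartheta^{1/2}\varepsilon/r.\tag{14}$$
For $j=1$, these conditions hold with $\mathcal A$ the middle third of the layer.

*Step 1: one generation.* Let $y$ run over the points of $\frac r2\mathbb Z^2$ within distance $r/2$ of $\mathcal A$. Write $\nabla\tilde\Phi(y)=(\xi_y,\eta_y)$. Let $(\psi_y,\alpha_y)$ be the corrector for $G$ and $\mathbf e$ frozen at $(\nabla\tilde\Phi(y),1)$, and for
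$$q=\begin{cases}-2(\operatorname{sgn}\xi_y)\,x-2\tau,&|\xi_y|>4\varepsilon\quad\text{(active point)},\\10x^2/\rho,&|\xi_y|\le4\varepsilon\quad\text{(terminal point)}.\end{cases}$$
Set
$$\Phi=\tilde\Phi+\varepsilon r\sum_y(\beta+\psi_y)\Big(\frac{z-y}r\Big),\qquad a=\tilde a+\varepsilon\sum_y\alpha_y\Big(\frac{z-y}r\Big).$$
The discs $B(y,8\rho r)$ are disjoint. The new active set is the union of the discs $B(y,\rho r)$ at active points. The discs $B(y,\rho r)$ at terminal points are added to the terminal discs.

*Step 2: the sign of $\mathcal E$.* Consider a point $z$ outside all the discs $B(y,\rho r)$.

Suppose first that $z$ is within $r/2$ of some $y$. This includes the remaining points of $\mathcal A$. By (12), the bumps contribute at least $c_1\varepsilon/r$ to $\mathcal E$, with an absolute $c_1>0$. By (13), a corrector contributes $O(\varepsilon^2/r)$, since $(\nabla\Phi,a)$ is within $C\varepsilon$ of the frozen value on its support. By (14), the Hessian of $\tilde\Phi$ contributes $O(\vartheta^{1/2}\varepsilon/r)$. So $\mathcal E\ge c_1\varepsilon/(2r)\ge c_0$ for small $\vartheta$ and large $n$.

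At any other modified point, only bumps are present and $a=1$. Their contribution is at least $(\varepsilon/r)\sum|\nabla\beta|$. The change in $G$ alters $\operatorname{tr}(G\nabla^2\tilde\Phi)$ by at most $C(\varepsilon^2/r)\sum|\nabla\beta|$. Hence $\mathcal E$ does not decrease there.

*Step 3: active points.* On $B(y,2\rho r)$ we have $a=1$ and $|\tilde\Phi_x|\ge3\varepsilon$, and $\tilde\Phi_x$ has the sign of $\xi_y$. The bumps change the gradient by at most $\varepsilon$. So each of $|\xi|$ and $\eta$ decreases by an amount in $[\varepsilon,3\varepsilon]$.

It follows that $3\eta-|\xi|$ does not increase and $\eta-3|\xi|$ does not decrease. Thus the gradient stays in $\mathcal K$. Also
$$|\nabla^2\Phi|\le C\varepsilon/r\le\vartheta^{1/2}\varepsilon/r_{j+1}$$
for small $\vartheta$. This proves (14) for the next generation. All later modifications take place inside these discs $B(y,2\rho r)$.

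*Step 4: terminal points.* Put $s=\rho r$ and $Z=(Z_1,Z_2)=(z-y)/s$, and let $\tau_y$ be the second coordinate of $y$. For $|Z|\le4$,
$$\big|\Phi-\Phi(y)-\eta_y(\tau-\tau_y)-10\varepsilon sZ_1^2\big|\le6\varepsilon s|Z|.$$
Define
$$b:=\Phi(y)+\eta_y(\tau-\tau_y)+10\varepsilon s(4-Z_2^2).$$
Then $(b-\Phi)/(\varepsilon s)$ differs from $10(4-|Z|^2)$ by at most $6|Z|$. Since $-7\le\eta_y\le(8\varepsilon-1)/6$, this gives (c).

*Step 5: termination.* By (14), the active set is empty after at most $2/\varepsilon+1$ generations. Choose $M$ with $\vartheta^{2/M}\ge2^{-1/200}$. Then every radius used satisfies
$$\rho r_j\ge\tfrac12\rho\,n^{-4}\gamma^{-1/200}\ge d.$$
Just before the last generation that modifies a given point, we have $\nabla\Phi\in\mathcal K$ and $a=1$ there. That generation changes them by $O(\varepsilon)$. The other bounds in (a) follow by summing geometric series. Periodicity is preserved because $\gamma$ is an integer multiple of every $r_j$. ∎

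The functions $W:=\gamma\Phi$ and $a$ fit together smoothly on $I\times\mathbb R$. Put $a=1$ elsewhere.

In each layer, $|a-1|\le CM/n$ and $|\nabla_{x,t}a|\le C4^n$. The contributions of different layers to $a-1$ have disjoint supports. Therefore, for small $r$,
$$\omega(r)\le C\sup_n\min\{M/n,\ 4^nr\}\le\frac{CM}{\log(1/r)}.\tag{15}$$

Define the envelope $\mathcal M:=\max\{e^W,e^{\gamma b}\}$ on the discs $B(y,4s)$, and $\mathcal M:=e^W$ elsewhere. By Lemma 4.1(c), it is continuous. In each layer, $\log\mathcal M$ is $C\gamma^2$-Lipschitz in $(x,t)$.

In the layers with $i\ne0$, we have $|\phi'|\ge\gamma/2$, and $\phi$ decreases away from the center. Hence, for large $|i|$,
$$e^{\lambda t}\mathcal M\le\exp(-c_0\gamma/n^2).\tag{16}$$

### 4.3 Approximate Solutions

We write $O(\gamma^{-\infty})$ for a quantity bounded by $C_N\gamma^{-N}$ for every $N$. From now on, constants may depend on $f_0$. We call a family of functions $V$ *admissible* if, for all $j,l$,
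$$|\partial_x^j\partial_t^lV|\le C_{jl}\,\gamma^{j+2l}\mathcal M,\qquad\partial_x^j\partial_t^l\mathcal L_aV=O(\gamma^{-\infty})\mathcal M.\tag{17}$$
Put $\mathcal DV:=(\gamma^{-1}V_x,\ \gamma^{-2}V_{xx},\ \gamma^{-3}V_{xxx})$.

**Lemma 4.2.** *(a) For each point $z_0$ of a layer outside the discs $B(y,s)$, there are three real admissible functions $V_1,V_2,V_3$ supported in $B(z_0,d)$. They satisfy (17) with $e^W$ in place of $\mathcal M$. At all points within $(x,t)$-distance $\gamma^{-5}$ of $z_0$,*
$$|\det(\mathcal DV_1,\mathcal DV_2,\mathcal DV_3)|\ge c_0\gamma^{-2}e^{3W}.$$

*(b) For each disc $B(y,4s)$, there is a real admissible function $V$ supported in it, with*
$$|V_x|\ge c_0\gamma^{-2}e^{\gamma b}\qquad\text{on }B(y,3s).$$

**Proof.** (a) Use the variables $Z=(X,T)=(z-z_0)/d$, and put $h=1/(\gamma d)$. Then
$$\gamma^{-3}\mathcal L_aV=h^2V_{XT}-h^3(aV_{XX})_X+h^3d^3f_0V.\tag{18}$$
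Let $\hat\Phi=(\Phi-\Phi(z_0))/d$, so that $W=W(z_0)+\hat\Phi/h$. In these variables, all derivatives of $\hat\Phi$ and $a$ are uniformly bounded, and $\mathcal E[\hat\Phi,a](0)\ge c_0d$.

Let $\zeta=\xi+ik$, evaluated at $z_0$. For $\mu\in\mathbb C$ and $\sigma\in\{0,1\}$, we seek a solution $e^{S/h}$ with
$$S|_{T=0}=\zeta X+\tfrac12\mu X^2+\tfrac16\sigma X^3.$$
By (18), the equation has the form
$$S_X(S_T-aS_X^2)+h\,\mathcal R=0,$$
where $\mathcal R$ is a polynomial in $h$, $a$, $a_X$, $d^3f_0$ and derivatives of $S$.

Since $\zeta\neq0$, this equation has a unique formal power series solution $S=\sum_jh^jS_j(X,T)$. The term $S_0$ solves $S_T=aS_X^2$. Each later term solves a linear equation with principal part $\partial_T-2aS_{0,X}\partial_X$. For bounded $\mu$, each Taylor coefficient is bounded by a constant depending only on its order.

We have $\nabla\operatorname{Re}S_0(0)=\nabla\hat\Phi(0)$. The Hessian of $\operatorname{Re}S_0$ at $0$ is an affine function of $\mu$, with linear part
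$$\operatorname{Re}\big[\mu\,(1,2a\zeta)\otimes(1,2a\zeta)\big].$$
This map is uniformly injective because $k\ge c_0$. By (11), its affine image lies in the plane of symmetric matrices on which $\mathcal E=0$. Both have dimension two, so the image is the whole plane.

We can therefore choose a bounded $\mu$ with
$$\nabla^2\operatorname{Re}S_0(0)=\nabla^2\hat\Phi(0)-\frac{\mathcal E[\hat\Phi,a](0)}{\operatorname{tr}G}\,\mathrm{Id}.$$
By Borel's lemma, the formal series is the Taylor series of a smooth function $S(X,T,h)$ with the prescribed values at $T=0$. The standard construction gives uniform bounds on each derivative. For $|Z|\le h^{1/3}$, the residual in the equation and its derivatives are $O(h^\infty)$, and
$$\operatorname{Re}S-\hat\Phi\le-c_0d|Z|^2+Ch.$$

Let $V^\sigma$ be $e^{W(z_0)+S/h}$ times a cutoff that equals $1$ for $|Z|\le h^{1/3}/2$ and is supported in $|Z|\le h^{1/3}$. Where the cutoff varies, the exponential is at most $Ce^W\exp(-c_0dh^{-1/3})$, and $dh^{-1/3}=\gamma^{0.32}$. So $V^\sigma$ satisfies (17) with $e^W$ in place of $\mathcal M$.

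At $z_0$ we have
$$e^{-W}\mathcal DV^\sigma=(\zeta,\ \zeta^2+h\mu,\ \zeta^3+3h\zeta\mu+h^2\sigma).$$
Take $V_1=\operatorname{Re}V^0$, $V_2=\operatorname{Im}V^0$ and $V_3=\operatorname{Re}(V^1-V^0)$. The determinant at $z_0$, divided by $e^{3W}$, equals $h^2(k|\zeta|^2+O(h))$. This is at least $c_0\gamma^{-2}$. The vectors $e^{-W}\mathcal DV_j$ are bounded and $C\gamma^2$-Lipschitz in $(x,t)$, so the lower bound persists within distance $\gamma^{-5}$.

(b) Now use $Z=(X,T)=(z-y)/s$, and put $h=1/(\gamma s)$ and $\tilde f=s^3f_0$. For $V=e^{\gamma b}A$, the equation $\mathcal L_aV=0$ becomes
$$(b'+h\partial_T)A_X-h^2(aA_{XX})_X+h^2\tilde fA=0.$$
It has the formal solution $A=1+\tilde f\sum_{j\ge2}h^jA_j$. Here $A_1=0$, $A_j(0,T)=0$, $A_{2,X}=-1/b'$, and
$$b'A_{j,X}=-A_{j-1,XT}+(aA_{j-2,XX})_X-\tilde fA_{j-2},\qquad j\ge3.$$
By Lemma 4.1(c), each derivative of each $A_j$ is uniformly bounded for $|Z|\le4$. Take an asymptotic sum of the series. Then
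$$V_x=f_0\gamma^{-2}e^{\gamma b}\big(-1/b'+O(h)\big),$$
which gives the lower bound because $f_0\ne0$.

Finally, multiply by a cutoff that equals $1$ for $|Z|\le3$ and is supported in $|Z|<4$. Where it varies, $e^{\gamma b}\le e^{-\varepsilon\gamma s}e^W=O(\gamma^{-\infty})e^W$. Thus (17) holds. ∎

### 4.4 Proof of Proposition 4.1

*Step 1: superposition.* In one period of each layer, choose a maximal $\gamma^{-5}$-separated set of points outside the discs $B(y,s)$, using the $(x,t)$-distance. It has at most $C\gamma^{10}$ points.

At each point, take the three functions from Lemma 4.2(a), multiplied by independent random variables uniform on $[-1,1]$. Add the functions from Lemma 4.2(b), each with coefficient $1$. Sum over all layers and over all integer translates in $t$, with a factor $e^{-\lambda}$ per period.

The sum $V$ is locally finite in $I\times\mathbb R$, and $e^{\lambda t}V$ is periodic. For every choice of the random variables,
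$$|\partial_x^j\partial_t^lV|\le C_{jl}\gamma^{10+j+2l}\mathcal M,\qquad\partial_x^j\partial_t^l\mathcal L_aV=O(\gamma^{-\infty})\mathcal M.\tag{19}$$

We claim that, for some choice,
$$|\mathcal DV|\ge\gamma^{-70}\mathcal M\qquad\text{in every layer}.\tag{20}$$
Fix a point. If $e^W\le\gamma^{-14}\mathcal M$ there, the point lies in some $B(y,3s)$, and Lemma 4.2(b) gives
$$|\mathcal DV|/\mathcal M\ge c_0\gamma^{-3}-C\gamma^{-4}\ge\gamma^{-4}.$$

Otherwise, the point lies outside the discs $B(y,s)$, by Lemma 4.1(c). It is therefore within $\gamma^{-5}$ of a chosen center. Condition on all random variables except the three attached to that center. Then $\mathcal DV/\mathcal M$ is an affine function of those three, with determinant at least $c_0\gamma^{-44}$ in absolute value. In both cases,
$$\mathbb P\big(|\mathcal DV|/\mathcal M\le2\gamma^{-70}\big)\le C\gamma^{44-210}.$$

The function $\mathcal DV/\mathcal M$ is $C\gamma^{12}$-Lipschitz in the layer. So it suffices to exclude this event on a grid of spacing $c_0\gamma^{-82}$, which has at most $C\gamma^{164}$ points per period. Hence (20) fails in a given layer with probability at most $C\gamma^{-2}$. For large $n_0$, the sum over all layers is less than $1$. This proves the claim.

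*Step 2: correction of the coefficients.* Put $u=V_x$. By (20), the function
$$\Gamma:=\frac{\mathcal L_aV}{u^4+u_x^4+u_{xx}^4}$$
is smooth on $I\times\mathbb R$. Define
$$g_1=\Gamma u_{xx}^3,\qquad g_2=-\tfrac12\big(\Gamma_xu_{xx}^2+3\Gamma u_{xx}u_{xxx}\big),\qquad g_3=\Gamma u_x^2-g_{2,x},$$
$$\hat a=g_1+g_2u_x+g_3u,\qquad\hat c=\Gamma u^3-(g_3u_x)_x.$$
Expanding the derivatives gives
$$(\hat au_x)_x+\hat cu=\Gamma(u_{xx}^4+u_x^4+u^4)=\mathcal L_aV.$$
In other words, $\mathcal L_{a+\hat a}V=\hat cV_x$.

The expressions for $\hat a$ and $\hat c$ are homogeneous of degree zero in $V$. So they are periodic in $t$. By (19) and (20), they and all their derivatives are $O(\gamma^{-\infty})$. Hence they extend smoothly by zero outside $I$, and they are as small as we wish for large $n_0$.

By (16) and (19), both $V$ and $(a+\hat a)V_{xx}$ also extend smoothly by zero. By (20), $V_x[0]\not\equiv0$. Finally, by (15), $[a+\hat a]\le M_*$ for an absolute constant $M_*$, which we may take larger than $\varepsilon_*$. Also $|a+\hat a-1|\le\delta$ for large $n_0$. The proposition follows with $a+\hat a$ in place of $a$. ∎

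## 5 Stabilization and Non-stabilizability of the Original System

**Proof of Theorem 2.1(i).** Extend the plant to $(0,2)$ by setting $a(x,t)=a(1,t)$, $c=0$ and $f=0$ for $x>1$. This does not increase $\omega$. Impose zero flux at $x=0,2$, and add a distributed control $g$ supported in $(1,2)$. Since the integral term involves only $y\le x$, the restriction of any solution to $(0,1)$ solves (1), with $U=w(1,\cdot)$.

After reversing time and replacing $x$ by $2-x$, the adjoint of the extended system satisfies (5). Its solutions with continuous data are continuous, by (A.2). Proposition 3.1, (A.2) and density therefore give
$$\|u[T]\|_2\le e^{C/T}\|u\|_{L^2((0,1)\times(0,T))}$$
for all adjoint solutions. The same holds on every time interval of length at most $1$.

By the standard duality between observability and null controllability [8], every $L^2$-state of the extended system can be driven to zero on such an interval. The control of minimal $L^2$-norm depends linearly on that state, and its operator norm is at most $e^{C/T}$.

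Now take $U=0$ on $[0,T/2]$. By (A.2),
$$\|w[t]\|_p\le C\|w_0\|_p\ \ \text{for }t\le T/2,\qquad\|w[T/2]\|_\infty\le CT^{-1/2}\|w_0\|_1.$$
Extend $w[T/2]$ by zero to $(0,2)$, and apply the minimal null control on $[T/2,T]$. By (A.2) again, the resulting solution satisfies
$$\|w[t]\|_\infty\le e^{C/T}\|w_0\|_1\le e^{C/T}\|w_0\|_p\qquad\text{for }T/2\le t\le T,$$
and $w[T]=0$.

The map $w_0\mapsto U=w(1,\cdot)$ is linear and bounded from $L^1(0,1)$ to $L^\infty(0,T)$. It is therefore given by a kernel $K$ with $|K|\le e^{C/T}$. Repeating the construction on each interval $[jT,(j+1)T]$ gives (2) and (3). ∎

**Proof of Theorem 2.1(ii).** Take $a,\hat c,\lambda,V$ from Proposition 4.1. For the plant, use the diffusion coefficient $a(x,-t)$, again denoted by $a$, and set
$$c(x,t)=\hat c(x,-t)+\lambda+1,\qquad\mathcal V(x,t)=e^{-\lambda t}V(x,-t),\qquad\varphi=\mathcal V_x.$$
These functions have period $1$ in $t$, and
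$$\varphi_t+(a\varphi_x)_x+c\varphi-f_0\mathcal V=\varphi.$$
Since $\mathcal V$ has compact support in $(0,1)$,
$$\int_0^1\varphi(x,t)\int_0^xw(y,t)\,dy\,dx=-\int_0^1\mathcal Vw\,dx.$$
Testing (1) with $\varphi$ produces no boundary terms, and gives
$$\frac d{dt}\int_0^1w\varphi\,dx=\int_0^1w\varphi\,dx.$$
This is (4). The last assertion follows from $\big|\int_0^1w\varphi\,dx\big|\le\|w[t]\|_p\sup|\varphi|$. ∎

## 6 Conclusion

For the general strict-feedback parabolic plant (1), the critical modulus of continuity of the diffusion coefficient is $1/\log(1/r)$. When $[a]$ is small, the plant can be stabilized in finite time in all $L^p$-norms, with no Gevrey, continuity or separation condition on $c$ and $f$. When $[a]$ is only finite, stabilizability can fail even for a smooth reaction coefficient and a constant Volterra kernel. The obstruction is then independent of the design method.

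We have not determined the critical value of $[a]$ between $\varepsilon_*$ and $M_*$. We also do not know whether, in Theorem 2.1(i), the condition on the modulus can be imposed in the time variable alone.

## A Appendix

The following standard facts hold for bounded measurable coefficients and uniformly positive diffusion; see [22, Chapter III] and [23]. The constants depend only on the bounds of the coefficients.

**(A.1) Local estimates.** Let $v_t=(av_x)_x+bv_x+F$ in $P_r=(x_0-r,x_0+r)\times(t_0-r^2,t_0]$, with $r\le1$. Then
$$\|v_x\|_{L^2(P_{r/2})}\le C\big(r^{-1}\|v\|_{L^2(P_r)}+r\|F\|_{L^2(P_r)}\big),$$
$$\sup_{P_{r/2}}|v|\le C\big(r^{-3/2}\|v\|_{L^2(P_r)}+r^2\|F\|_{L^\infty(P_r)}\big).$$

**(A.2) Global estimates.** Consider $\partial_t-\partial_x(a\partial_x)$ on a bounded interval, with homogeneous Dirichlet or zero-flux conditions. Its evolution operator $\mathcal S(t,s)$ is a contraction in every $L^p$. For $0<t-s\le1$ and $p\le q$, it satisfies
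$$\|\mathcal S(t,s)\|_{L^p\to L^q}\le C(t-s)^{-\frac12(\frac1p-\frac1q)}.$$
Solutions with a bounded source and continuous compatible initial data are continuous.

The reaction and Volterra terms, and their adjoints, are bounded operators on every $L^p$. By Duhamel's formula, the displayed estimate, including the case $p=q$, remains true when they are added. In particular, a source $g$ changes the solution by at most
$$C\int_s^t(t-t')^{-1/4}\|g[t']\|_2\,dt'\le C\|g\|_{L^2}$$
in the supremum norm.
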